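# A Short Convergence Proof for a Modified Newton Method for Nonlinear Eigenvalue Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An elementary proof is given that the modified Newton method of Chen and Dai converges locally quadratically to a simple eigenvalue of an analytic matrix-valued function. It uses no perturbation theory for singular values or singular vectors, and it supplies an explicit convergence radius and error constant. The same argument covers semisimple eigenvalues.

**AMS subject classifications:** 65F15

**Key words:** Nonlinear eigenvalue problem, Newton method, inverse iteration, resolvent, quadratic convergence.

## 1. Introduction

This paper concerns the nonlinear eigenvalue problem (NEP)

$$T(\lambda)x=0, \tag{1.1}$$

in which the $n\times n$ matrix $T(\lambda)$ depends analytically on a complex parameter $\lambda$. Applications and numerical methods are surveyed in Ref. [5].

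The eigenvalues of (1.1) are the zeros of the smallest singular value of $T(\lambda)$, and Guo *et al.* [4] computed them by a Newton iteration for this function. For the linear problem, O'Leary and Stewart [7] studied a Rayleigh quotient method built on the corresponding singular vectors. They proved quadratic convergence for exact vectors and bounded the effect of errors in them. Chen and Dai [3] compute singular vectors only at the start and then update them by one sweep of the inverse iteration considered by Xu [11]. Their main result [3, Theorem 3.1] is that this method converges locally quadratically to a simple eigenvalue $\lambda_*$ whose left and right unit eigenvectors satisfy $u_*^HT'(\lambda_*)v_*\ne0$.

The proof in Ref. [3] is the only one we know. It invokes an analytic singular value decomposition (SVD) and deduces perturbation bounds for singular vectors. It then establishes four vector estimates by induction, expanding the iterates in singular bases, and inserts them into a Taylor expansion. The first step is also problematic, since the analytic SVD is a result about a real parameter — cf. Ref. [2] and Example 4.3 below.

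Our proof dispenses with all of these steps. It works with the matrix

$$G(\lambda)=(\lambda-\lambda_*)T(\lambda)^{-1},$$

which is analytic at $\lambda_*$ by Cramer's rule. The product rule for $GT$ gives an exact formula for the new error. This formula shows that the step is quadratic as long as a single number stays away from zero, and the Cauchy–Schwarz inequality shows that inverse iteration cannot decrease that number. Convergence of the vectors is never used, and it follows afterwards as a corollary.

The individual tools are classical. Lemma 3.1 is the simplest case of Keldysh's theorem — cf. Ref. [1, Theorem 2.4] — which has been applied to the convergence of other Newton-type methods by Jarlebring *et al.* [6]. Lemma 3.2(a) is the familiar monotonicity of the power method, and Parlett [8] used monotone residuals in a similar spirit for Rayleigh quotient iterations. The form of the Newton correction used in Lemma 3.2(b) is related to Newton's method for the reciprocal of a scalar function $b^HT(\lambda)^{-1}a$ — cf. Refs. [5, 9]. At semisimple eigenvalues, quadratic convergence of several other iterations was proved by Szyld and Xue [10]. Our contribution is the reduction of the theorem of Chen and Dai to one scalar inequality that is preserved by the iteration.

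Section 2 recalls the algorithm, and Section 3 contains the proof. Three scalar examples in Section 4 show the limits of the result, and Section 5 concludes the paper.

## 2. Modified Newton Method for NEP

We write $\|\cdot\|$ for the Euclidean vector norm and the induced matrix norm, $A^H$ for the conjugate transpose of $A$, and $\operatorname{adj}A$ for its adjugate. The following method is Algorithm 2.3 of Ref. [3].

**Algorithm 2.1.** Let an initial value $\lambda_0$ be given.

1. Find the smallest singular value $\sigma_0$ of $T(\lambda_0)$ and unit vectors $u_0,v_0$ with $T(\lambda_0)v_0=\sigma_0u_0$ and $T^H(\lambda_0)u_0=\sigma_0v_0$.
2. For $k=1,2,\dots$, put

$$\lambda_k=\lambda_{k-1}-\frac{\sigma_{k-1}}{u_{k-1}^HT'(\lambda_{k-1})v_{k-1}}, \tag{2.1}$$

and compute

$$
\begin{aligned}
&x_k=T(\lambda_k)^{-1}u_{k-1}, && v_k=x_k/\|x_k\|,\\
&y_k=T^H(\lambda_k)^{-1}v_k, && u_k=y_k/\|y_k\|,\qquad \sigma_k=u_k^HT(\lambda_k)v_k.
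\end{aligned}\tag{2.2}
$$

The algorithm stops if some $\lambda_k$ is an exact eigenvalue.

It is convenient to set $u_{-1}:=u_0$. If $\lambda_0$ is not an eigenvalue, then (2.2) also holds for $k=0$, with $x_0=v_0/\sigma_0$ and $y_0=u_0/\sigma_0$.

## 3. Locally Quadratic Convergence of Modified Newton Method

Let $\lambda_*$ be a simple eigenvalue of the NEP (1.1). As in Ref. [3], this is used only through the fact that $T(\lambda_*)$ has rank $n-1$. Let $u_*$ and $v_*$ be unit vectors with $u_*^HT(\lambda_*)=0$ and $T(\lambda_*)v_*=0$.

**Lemma 3.1.** *If $u_*^HT'(\lambda_*)v_*\neq0$, then there is a closed disc $\mathscr D$ of positive radius, centred at $\lambda_*$, such that $T(\lambda)$ is invertible on $\mathscr D\setminus\{\lambda_*\}$ and $G(\lambda)=(\lambda-\lambda_*)T(\lambda)^{-1}$ extends analytically to a neighbourhood of $\mathscr D$. Moreover,*

$$G(\lambda_*)=\frac{v_*u_*^H}{u_*^HT'(\lambda_*)v_*}.$$

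*Proof.* The matrix $\operatorname{adj}T(\lambda_*)$ is nonzero and is annihilated by $T(\lambda_*)$ on both sides, so it equals $\kappa v_*u_*^H$ with $\kappa\ne0$. Write $\det T(\lambda)=(\lambda-\lambda_*)g(\lambda)$ with $g$ analytic. Jacobi's formula for the derivative of a determinant gives

$$g(\lambda_*)=\operatorname{tr}\big(\operatorname{adj}T(\lambda_*)\,T'(\lambda_*)\big)=\kappa\,u_*^HT'(\lambda_*)v_*\neq0 .$$

By Cramer's rule, $G=(\operatorname{adj}T)/g$ near $\lambda_*$. □

Fix such a disc and a constant $L>0$ with $\|G'(\lambda)\|\le L$ on $\mathscr D$. Since $\mathscr D$ is convex, $L$ is a Lipschitz constant for $G$ on $\mathscr D$. We put

$$\gamma=\|G(\lambda_*)\|>0,\qquad e_k=\lambda_k-\lambda_*,\qquad m_k=\|G(\lambda_k)u_{k-1}\|.$$

**Lemma 3.2.** *Under the assumption of Lemma 3.1, let $\lambda_k\in\mathscr D\setminus\{\lambda_*\}$. Then*

(a) $\|G(\lambda_k)u_k\|\ge m_k$,

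(b) *if $m_k>L|e_k|$, then $\lambda_{k+1}$ is well defined and*

$$|e_{k+1}|\le\frac{L|e_k|^2}{m_k-L|e_k|}.$$

*Proof.* All matrices are evaluated at $\lambda_k$. Since $x_k=T^{-1}u_{k-1}$ and $y_k^H=v_k^HT^{-1}$, the Cauchy–Schwarz inequality yields

$$\|x_k\|=v_k^Hx_k=y_k^Hu_{k-1}\le\|y_k\|=y_k^Hu_k=v_k^HT^{-1}u_k\le\|T^{-1}u_k\|. \tag{3.1}$$

Multiplying by $|e_k|$ and noting that $m_k=|e_k|\,\|x_k\|$, we obtain (a).

Differentiation of $G(\lambda)T(\lambda)=(\lambda-\lambda_*)I$ gives $GT'=I-G'T$. Hence

$$e_k\,y_k^HT'v_k=v_k^HGT'v_k=1-\delta,\qquad \delta:=v_k^HG'Tv_k ,$$

and under the assumption in (b),

$$|\delta|\le L\|Tv_k\|=\frac{L}{\|x_k\|}=\frac{L|e_k|}{m_k}<1 .$$

Thus $y_k^HT'v_k\neq0$, and $\lambda_{k+1}$ is well defined. As $y_k^HTv_k=1$, the Newton correction is

$$\frac{u_k^HTv_k}{u_k^HT'v_k}=\frac{1}{y_k^HT'v_k}=\frac{e_k}{1-\delta}.$$

Therefore $e_{k+1}=-e_k\delta/(1-\delta)$, and the bound on $|\delta|$ gives (b). □

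We can now prove the theorem of Chen and Dai, with explicit constants.

**Theorem 3.1.** *Let $T(\lambda)$ be analytic, and let $\lambda_*$ be a simple eigenvalue of the* NEP (1.1) *with $u_*^HT'(\lambda_*)v_*\ne0$. Suppose that $\lambda_0\in\mathscr D$ and*

$$\mu:=\gamma-4L|\lambda_0-\lambda_*|>0,$$

*as is the case for all $\lambda_0$ sufficiently close to $\lambda_*$. Then Algorithm* 2.1 *is well defined, it stops only if it reaches $\lambda_*$, and at every step*

$$|\lambda_{k+1}-\lambda_*|\le\min\Big\{\frac12|\lambda_k-\lambda_*|,\ \frac L\mu|\lambda_k-\lambda_*|^2\Big\}. \tag{3.2}$$

*In particular, the algorithm converges locally quadratically to $\lambda_*$.*

*Proof.* Assume that $\lambda_0\neq\lambda_*$. We show by induction that

$$\lambda_k\in\mathscr D\quad\text{and}\quad m_k\ge\mu+3L|e_k|. \tag{3.3}$$

For $k=0$, the equality $\|T(\lambda_0)^{-1}\|=1/\sigma_0$ gives

$$m_0=|e_0|/\sigma_0=\|G(\lambda_0)\|\ge\gamma-L|e_0|=\mu+3L|e_0| .$$

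Suppose that (3.3) holds for $k$ and that $e_k\ne0$. By Lemma 3.2(b),

$$|e_{k+1}|\le\frac{L|e_k|^2}{\mu+2L|e_k|},$$

which implies (3.2). In particular, $\lambda_{k+1}\in\mathscr D$ and $|e_k|\ge2|e_{k+1}|$. By Lemma 3.2(a) and the Lipschitz bound for $G$,

$$m_{k+1}\ge\|G(\lambda_k)u_k\|-L\big(|e_k|+|e_{k+1}|\big)\ge\mu+2L|e_k|-L|e_{k+1}|\ge\mu+3L|e_{k+1}| .$$

This is (3.3) for $k+1$. □

The proof of the main theorem is now complete. The two corollaries below are additions. The first recovers the four estimates of [3, Lemma 3.3], with the vector errors measured by angles. Example 4.1 shows why unimodular factors have to be disregarded.

**Corollary 3.1.** *Under the assumptions of Theorem* 3.1, *if $\lambda_k\ne\lambda_*$, then*

$$\|T^H(\lambda_k)u_k\|\le\|T(\lambda_k)v_k\|\le\frac{|e_k|}{\mu},\qquad \sin\angle(v_k,v_*)\le\frac{L|e_k|}\mu,\qquad \sin\angle(u_k,u_*)\le\frac{L|e_k|}\mu .$$

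*Proof.* The two residual norms equal $1/\|y_k\|$ and $1/\|x_k\|$, and (3.1) and (3.3) give $|e_k|\|y_k\|\ge|e_k|\|x_k\|\ge\mu$. This proves the residual bounds. It also shows that $G(\lambda_k)u_{k-1}=e_kx_k$ and $G(\lambda_k)^Hv_k=\bar e_ky_k$ have norms at least $\mu$. These vectors are multiples of $v_k$ and $u_k$. They lie within $L|e_k|$ of $G(\lambda_*)u_{k-1}$ and $G(\lambda_*)^Hv_k$, which by Lemma 3.1 are multiples of $v_*$ and $u_*$, respectively. □

Now let $\lambda_*$ be any eigenvalue, and let the columns of $U$ and $V$ be orthonormal bases of the left and right null spaces of $T(\lambda_*)$. The eigenvalue is called *semisimple* if $U^HT'(\lambda_*)V$ is nonsingular.

**Corollary 3.2.** *If $\lambda_*$ is a semisimple eigenvalue of an analytic $T(\lambda)$, then $\mathscr D$, $L$ and $\gamma>0$ can be defined as above, and for $\lambda_0\in\mathscr D$ with $\mu>0$ the conclusions of Theorem* 3.1 *hold.*

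*Proof.* Lemma 3.2 and Theorem 3.1 use only that $G$ is analytic near $\lambda_*$ and $G(\lambda_*)\ne0$, so it suffices to verify these two facts. Let $P=VV^H$. Since $T(\lambda_*)P=0$, the function

$$S(\lambda)=T(\lambda)\Big(I-P+\frac{P}{\lambda-\lambda_*}\Big)$$

extends analytically to $\lambda_*$, with $S(\lambda_*)=T(\lambda_*)+T'(\lambda_*)P$. If $S(\lambda_*)x=0$, multiplication by $U^H$ gives $V^Hx=0$. Then $T(\lambda_*)x=0$, and so $x=Px=0$. Hence $S$ is invertible near $\lambda_*$, and so is $T$ except at $\lambda_*$. It follows that

$$G(\lambda)=\big((\lambda-\lambda_*)(I-P)+P\big)S(\lambda)^{-1}$$

is analytic near $\lambda_*$, and $G(\lambda_*)=PS(\lambda_*)^{-1}\neq0$. □

## 4. Examples

In the following examples $n=1$ and $\lambda_*=0$. Algorithm 2.1 then reduces to the scalar Newton method, and its iterates can be written down exactly.

**Example 4.1.** Let $T(\lambda)=\lambda/(1-\lambda)$ for $|\lambda|<1$. Then $G(\lambda)=1-\lambda$, we may take $\gamma=L=1$, and $\lambda_{k+1}=\lambda_k^2$. The constant $L/\mu$ in (3.2) tends to $1$ as $\lambda_0\to0$. Thus neither the order two nor the limiting constant $L/\gamma$ can be improved in general.

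Now take $\lambda_0=\rho\exp(2\pi i/3)$ with $0<\rho<1/4$. The argument of $\lambda_k$ alternates between $2\pi/3$ and $-2\pi/3$. Since $\bar u_kT(\lambda_k)v_k=1/\|y_k\|>0$, the product $\bar u_kv_k$ has no limit. Hence $u_k$ and $v_k$ need not both converge unless unimodular factors are disregarded.

**Example 4.2.** Let $T(\lambda)=\lambda+c\lambda^3$ with $c>0$. Then

$$\lambda_{k+1}=\frac{2c\lambda_k^3}{1+3c\lambda_k^2}.$$

The local convergence is cubic, so the relation $|e_{k+1}|=\mathscr O(|e_k|^2)$ in Ref. [3] must be understood as an upper bound. The first step is undefined for $\lambda_0=i/\sqrt{3c}$, so the admissible distance $|\lambda_0-\lambda_*|$ must depend on $T$, as it does in Theorem 3.1.

**Example 4.3.** The function $T(\lambda)=\lambda$ has no analytic SVD on any disc in $\mathbb C$. Its factors would be analytic functions with unimodular or real values, and hence constant. Thus [3, Lemma 3.1] does not hold for a complex parameter. Theorem 3.1 shows that the convergence result of Ref. [3] is nevertheless correct.

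## 5. Conclusion

At a simple or semisimple eigenvalue of an analytic matrix-valued function, the locally quadratic convergence of the method of Chen and Dai follows from the identity $GT'=I-G'T$, the Cauchy–Schwarz inequality and an induction on one scalar bound. The argument also gives an explicit set of admissible starting values and an explicit error constant.
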